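\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator*{\argmin}{argmin}

\title{\huge One Ball for All Iterates:\\ A Short Proof of the Guarantee for Mean-Field Fitted $Q$-Iteration}
\author{Claude}
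\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mean-field fitted $Q$-iteration (MF-FQI) learns to control a population from one batch of $n$ transitions, each seen through $N$ agents. Wang, Yang, and Wang (2020) gave a finite-sample bound on the suboptimality of its output. We give a short proof of their theorem. The normal equation of ridge regression writes each iterate as a population term plus a deviation, and one uniform estimate of that deviation keeps all the iterates in a fixed ball and bounds all their errors. No risk bound for kernel regression is imported, and no empirical operator is inverted. The proof accounts for the reuse of the batch across iterations, and it also yields a better rate in $N$.
\end{abstract}

\section{Introduction}

In multi-agent reinforcement learning (MARL) with many interchangeable agents, the joint state may be replaced by the distribution of the individual states. The value function then becomes a function of a distribution, which is itself known only through a sample of agents. \citet{wang2020} proposed MF-FQI for this setting. It embeds the empirical distributions into a reproducing kernel Hilbert space (RKHS) and runs fitted $Q$-iteration \citep{ernst2005} with kernel ridge regression. Their main theorem bounds the suboptimality of the resulting policy by a quantity that improves as more agents are observed.

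Their proof introduces a second regression on the unobserved exact distributions. It compares the two regressions through a resolvent identity, a Neumann series, and three perturbation lemmas, and it controls the second regression by the risk bound of \citet{caponnetto2007}. The resulting terms are propagated through two-sided expansions in products of transition operators and balanced in two regimes. One point is left open along the way. The imported risk bound concerns independent observations, whereas from the second iteration on, every response depends on the whole batch.

We work directly with the normal equation of the regression that the algorithm solves. After rearrangement it reads
\[
Q_{t+1}=(\cC+\lambda)^{-1}\cC f_t+(\cC+\lambda)^{-1/2}D(Q_t,Q_{t+1}).
\]
Here $\cC$ is the population covariance operator, $f_t$ is the projected Bellman update, and $D$ is a preconditioned difference between a sample average and an expectation. If $D$ is small on a fixed ball of the RKHS, this identity shows that the iterates never leave the ball and that each $Q_{t+1}$ is close to $f_t$. One probabilistic lemma therefore serves all the iterations.

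\vskip4pt
\noindent{\bf Our Contribution.}
(i) We prove the main theorem of \citet{wang2020} for the same algorithm, with the same explicit factors and the same dependence on the number of actions. The external tools are three textbook inequalities, stated in \S\ref{sec:dev}. (ii) The proof covers the dependence between the iterates and the batch, on one event for all iteration counts. (iii) The same argument improves the exponent in $N$ from $hc/(2c+6)$ to $hc/(2c+2)$, where $h$ and $c$ are the regularity parameters defined below.

\vskip4pt
\noindent{\bf Related Works.}
We know of no proof of the theorem other than the original one, whose regression step follows \citet{szabo2015}. For a single regression with independent responses, the exponent in (iii) is due to \citet{szabo2016}, and \citet{bachoc2023} reduce the required $N$ further for a Gaussian outer kernel. Preconditioning by $(\cC+\lambda)^{-1/2}$ and the use of the effective dimension follow \citet{caponnetto2007}. Inverting only the population operator and absorbing the empirical remainder is familiar from smoothing splines \citep{shang2013}.

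Handling a reused batch by uniformity over a class of value functions is a standard idea \citep{munos2008}. The closest versions are those of \citet{jin2021} for kernel value iteration, \citet{wang2024} for a preconditioned empirical process in policy evaluation, and \citet{lin2026} for kernel fitted $Q$-iteration under covering assumptions on the responses. We need no covering assumption, because we apply chaining \citep{dudley1967} to the mistake-bound nets of \citet{zhang2002}. \citet{long2021} study kernel fitted $Q$-iteration with fresh samples at each step. We use their observation that concentration coefficients bound the number of actions.

The error propagation bound is classical \citep{munos2008,farahmand2010}. Our derivation combines the greedy-policy inequality of \citet{singh1994} with a recursion on absolute errors in the manner of \citet{chen2019}.

\vskip4pt
\noindent{\bf Notations.}
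The norms of $L_1(\mu)$ and $L_2(\nu)$ are $\|\cdot\|_{1,\mu}$ and $\|\cdot\|_\nu$. The operator and Hilbert--Schmidt norms are $\|\cdot\|_{\op}$ and $\|\cdot\|_{\rm HS}$. A norm without subscript is that of the RKHS $\cH$ in \S\ref{sec:embed}.

\section{Mean-Field MARL and MF-FQI}

This section recalls the model, the function class, and the algorithm of \citet{wang2020}.

\subsection{Mean-Field MARL}

Agents have states in a Polish space $\cS$, and a central controller chooses from a finite set $\cA$ of actions. A mean-field state is a probability measure $p$ on $\cS$, and a configuration is a pair $\omega=(a,p)$. From $\omega$, the system produces a random reward $r$ with $|r|\le R_{\max}$ and a random next mean-field state $p'$. A policy maps mean-field states to distributions on $\cA$. For a discount factor $\gamma\in(0,1)$, let $Q^\pi$ be the action-value function of a policy $\pi$, and let $Q^*$ be the optimal one. Both are bounded in absolute value by $Q_{\max}=R_{\max}/(1-\gamma)$. We have $Q^*=TQ^*$, where
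\[
TQ(\omega)=\EE\Bigl[r+\gamma\max_{a\in\cA}Q(a,p')\Bigm|\omega\Bigr].
\]

\subsection{Mean Embedding}\label{sec:embed}

A kernel $k$ on $\cA\times\cS$ sends $\omega=(a,p)$ to the element $\mu_\omega=\int k(\cdot,(a,s))\ud p(s)$ of its RKHS $\cH(k)$. A second kernel $K$, defined on these embeddings, has RKHS $\cH$. We put $K_\omega=K(\cdot,\mu_\omega)$ and write $f(\omega)=\langle f,K_\omega\rangle$ for $f\in\cH$.

\begin{assumption}[Kernels]\label{asu:kernel}
The kernels are continuous, and there are $\varrho,\varsigma,L,h>0$ such that, for all $x\in\cA\times\cS$ and all configurations $\omega,\omega'$,
\[
k(x,x)\le\varrho,\qquad \|K_\omega\|^2\le\varsigma,\qquad
\|K_\omega-K_{\omega'}\|\le L\|\mu_\omega-\mu_{\omega'}\|_{\cH(k)}^h .
\]
\end{assumption}
Both Hilbert spaces are then separable. The suprema over balls that appear below may therefore be taken over countable dense subsets, and are measurable.

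\subsection{Mean-Field Fitted $Q$-Iteration}

Let $z_i=(\omega_i,r_i,p_i')$, $1\le i\le n$, be independent transitions in which $\omega_i=(a_i,p_i)$ has the sampling distribution $\nu$. Given these, $N$ agents are drawn independently from each $p_i$ and each $p_i'$, with empirical measures $\hat p_i$ and $\hat p_i'$. The learner sees $\hat z_i=(\hat\omega_i,r_i,\hat p_i')$, where $\hat\omega_i=(a_i,\hat p_i)$.

MF-FQI starts from a fixed $Q_0\in\cH$ with $Q_0\ge-Q_{\max}$, for example $Q_0=0$. With $\hat Q_t=\min\{Q_t,Q_{\max}\}$ and a parameter $\lambda>0$, it computes
\begin{equation}\label{eq:alg}
Q_{t+1}=\argmin_{f\in\cH}\ \frac1n\sum_{i=1}^n\Bigl(r_i+\gamma\max_{a\in\cA}\hat Q_t(a,\hat p_i')-f(\hat\omega_i)\Bigr)^2+\lambda\|f\|^2,
\end{equation}
always on the same batch. After $\kappa$ iterations it returns a policy $\pi_\kappa$ that is greedy for $\hat Q_\kappa$.

\section{Main Results}

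We measure suboptimality under a distribution $\mu$ on configurations. The first assumption says that $\nu$ covers what can be reached from $\mu$.

\begin{assumption}[Concentration Coefficients]\label{asu:conc}
Let $\phi(\ell)$ be the supremum of $\|\mathrm d\rho/\mathrm d\nu\|_\nu$ over the laws $\rho$ of the configuration reached from $\mu$ in $\ell$ transitions under an arbitrary sequence of policies. These densities exist, and for some $\Phi<\infty$,
\[
\sum_{\ell\ge1}\ell\gamma^{\ell-1}\phi(\ell)\le\frac{\Phi}{(1-\gamma)^2}.
\]
\end{assumption}

\begin{proposition}[Error Propagation]\label{prop:prop}
Under Assumptions \ref{asu:kernel} and \ref{asu:conc}, for every $\kappa\ge1$,
\[
\|Q^*-Q^{\pi_\kappa}\|_{1,\mu}\le\frac{2\gamma\Phi}{(1-\gamma)^2}\max_{0\le t<\kappa}\|\hat Q_{t+1}-T\hat Q_t\|_\nu+\frac{4\gamma^{\kappa+1}Q_{\max}}{1-\gamma}.
\]
\end{proposition}
\begin{proof}
The proof is in \S\ref{sec:pf_prop}.
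\end{proof}

To control the one-step errors, let $\cC f=\int f(\omega)K_\omega\ud\nu(\omega)$. This is a positive trace-class operator on $\cH$ with $\|\cC\|_{\op}\le\varsigma$ and $\|f\|_\nu=\|\cC^{1/2}f\|$.

\begin{assumption}[Capacity and Source Conditions]\label{asu:source}
There are $b>1$, $c\in[1,2]$, and $\beta,R>0$ with the following properties. The $j$-th eigenvalue of $\cC$ is at most $\beta j^{-b}$. For each $t\ge0$, the distance $\|f-T\hat Q_t\|_\nu$ has a minimizer $f_t$ over $f\in\cH$ of the form $f_t=\cC^{(c-1)/2}g_t$ with $\|g_t\|\le R$.
\end{assumption}

Fix $\eta,\tau>0$ with $\eta+\tau<1$, and set
\begin{gather*}
B=\max\bigl\{2\varsigma^{(c-1)/2}R,\ \|Q_0\|\bigr\},\qquad
\psi_T=\max_{0\le t<\kappa}\|T\hat Q_t-f_t\|_\nu,\\
\lambda_*=\max\biggl\{\Bigl(\frac{\log(|\cA|n/\tau)}{N}\Bigr)^{\frac{h}{c+1}},\ n^{-\frac{b}{bc+1}}\biggr\}.
\end{gather*}
A \emph{constant} may depend on $\varrho,\varsigma,L,h,\beta,b,c,R,R_{\max},Q_{\max},\|Q_0\|$, and $\eta$. It does not depend on $n$, $N$, $|\cA|$, $\tau$, $\kappa$, $\lambda$, or $\Phi$. We write $\lesssim$ for an inequality up to a constant factor.

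\begin{theorem}[One-step Error]\label{thm:one}
Under Assumptions \ref{asu:kernel} and \ref{asu:source}, there is a constant $C_1\ge1$ with the following property. If $|\cA|\le n$ and $C_1\lambda_*\le\lambda<1$, then with probability at least $1-\eta-\tau$,
\[
\|Q_t\|\le B\quad\text{and}\quad\|Q_{t+1}-f_t\|_\nu\le(R+B/6)\,\lambda^{c/2}\qquad\text{for all }t\ge0 .
\]
\end{theorem}
\begin{proof}
The proof is in \S\ref{sec:pf_one}.
\end{proof}

The restrictions $|\cA|\le n$ and $\lambda<1$ disappear from the final guarantee, which is immediate when either fails.

\begin{theorem}[Guarantee for MF-FQI]\label{thm:main}
Let Assumptions \ref{asu:kernel}, \ref{asu:conc}, and \ref{asu:source} hold, and let $C_2=\max\{R+B/6,Q_{\max}\}$. For any $\lambda\ge C_1\lambda_*$, with probability at least $1-\eta-\tau$, every $\kappa\ge1$ satisfies
\begin{equation}\label{eq:main}
\|Q^*-Q^{\pi_\kappa}\|_{1,\mu}\le\frac{2\gamma\Phi}{(1-\gamma)^2}\bigl(C_2\lambda^{c/2}+\psi_T\bigr)+\frac{4\gamma^{\kappa+1}Q_{\max}}{1-\gamma}.
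\end{equation}
In particular, let $n=N^\alpha$ with $\alpha>0$, and take $\lambda=C_1(1+\alpha)^h\,\Xi^{2/c}$, where
\[
\Xi=\max\biggl\{\Bigl(\frac{\log(|\cA|N/\tau)}{N}\Bigr)^{\frac{hc}{2(c+3)}},\ N^{-\frac{\alpha bc}{2(bc+1)}}\biggr\}.
\]
Then \eqref{eq:main} holds with the same probability, and $C_2\lambda^{c/2}=C\,\Xi$ for a constant $C$ that also depends on $\alpha$.
\end{theorem}
\begin{proof}
The proof is in \S\ref{sec:pf_main}.
\end{proof}

\noindent{\bf Relation to the Original Statement.}
The second assertion is the main theorem of \citet{wang2020}. We do not need their universality assumption on $k$, their lower bound on the eigenvalues, or their lower bounds on $n$, $N$, and $\|\cC\|_{\op}$. At three points we read their statement as their proof requires.
\begin{enumerate}
\item Their definition of $\phi(\ell)$ is printed with $\mu$ and $\nu$ exchanged. Assumption \ref{asu:conc} is the version used in their \S B.3. The printed version would let $\mu$ put mass on an absorbing set that the data never visit.
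\item Their bound on the first step treats $\hat Q_0$ as the truncation of an element of $\cH$, bounded by $Q_{\max}$ and satisfying the source condition. We make this explicit, and we define $\psi_T$ through the functions $T\hat Q_0,\dots,T\hat Q_{\kappa-1}$ that are actually fitted.
\item They choose $\lambda$ inside the proof, and for fixed $|\cA|$ and $\tau$ their choice has the same order $\Xi^{2/c}$ as ours. The factor $C_1$ plays the role of their lower bound on $n\lambda^{1+1/b}$, and it can be dropped when $c>1$ (Remark \ref{rem:c}). Their $C$ depends on $\eta$, as does ours. Remark \ref{rem:eta} makes this dependence logarithmic.
\end{enumerate}

\noindent{\bf Phase Transition.}
The smallest admissible choice $\lambda=C_1\lambda_*$ gives a statistical error of order
\[
\max\Bigl\{\bigl(\log(|\cA|n/\tau)/N\bigr)^{\frac{hc}{2(c+1)}},\ n^{-\frac{bc}{2(bc+1)}}\Bigr\}.
\]
For $n=N^\alpha$, the two terms cross, up to logarithms, at $\alpha=h(c+1/b)/(c+1)$. In the original bound they cross at $\alpha=h(c+1/b)/(c+3)$. Thus fewer observed agents suffice to reach the rate $n^{-bc/(2bc+2)}$.

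\section{Limitation and Future Work}

Our results are upper bounds, and we do not claim that the exponent in $N$ is optimal. The proof bounds the embedding errors one at a time, so it ignores the cancellation between transitions that \citet{bachoc2023} exploit in a single regression. Using that cancellation uniformly over the ball would change only Lemma \ref{lem:dev}, and we leave this open. We have not optimized the constant $C_1$. As in the original theorem, the action set is finite and the data must cover every sequence of policies.

\appendix

\section{Proof of Main Results}

\subsection{Proof of Proposition \ref{prop:prop}}\label{sec:pf_prop}

For bounded $f\ge0$, let $\cE f(\omega)=\EE[\max_a f(a,p')\mid\omega]$. The map $\cE$ is monotone, subadditive, and positively homogeneous, and it fixes constants. Each application of $\cE$ is one transition under the policy that is greedy for its argument. Hence $\int\cE^\ell f\ud\mu=\int f\ud\rho$ for one of the laws $\rho$ in Assumption \ref{asu:conc}, and the Cauchy--Schwarz inequality gives
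\begin{equation}\label{eq:transfer}
\int\cE^\ell f\ud\mu\le\phi(\ell)\|f\|_\nu\qquad(\ell\ge1).
\end{equation}
Put $e_t=|Q^*-\hat Q_t|$, $\Delta_t=|\hat Q_t-T\hat Q_{t-1}|$, and $G=Q^*-Q^{\pi_\kappa}\ge0$. From $Q^*=TQ^*$ we get $e_t\le\Delta_t+\gamma\cE e_{t-1}$. The action $a'$ that $\pi_\kappa$ takes at $p'$ maximizes $\hat Q_\kappa(\cdot,p')$, so
\[
G(\omega)=\gamma\,\EE\Bigl[\max_aQ^*(a,p')-Q^*(a',p')+G(a',p')\Bigm|\omega\Bigr]\le2\gamma\,\cE e_\kappa(\omega)+\gamma\,\cE G(\omega).
\]
Since $G$ is bounded and $e_0\le2Q_{\max}$, unrolling the two recursions yields
\[
G\le2\sum_{j\ge1}\gamma^j\cE^je_\kappa
\le2\sum_{j\ge1}\sum_{i=0}^{\kappa-1}\gamma^{i+j}\cE^{i+j}\Delta_{\kappa-i}+\frac{4\gamma^{\kappa+1}Q_{\max}}{1-\gamma}.
\]
At most $\ell$ of the pairs $(i,j)$ have $i+j=\ell$. By \eqref{eq:transfer}, the $\mu$-integral of the first term on the right is therefore at most $2\sum_{\ell\ge1}\ell\gamma^\ell\phi(\ell)\cdot\max_{1\le t\le\kappa}\|\Delta_t\|_\nu$. Assumption \ref{asu:conc} finishes the proof. \qed

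\subsection{Proof of Theorem \ref{thm:one}}\label{sec:pf_one}

Let $W=(\cC+\lambda)^{-1/2}$. For $q,f\in\cH$ and a transition $z=(\omega,r,p')$, define the residual and the deviation
\begin{align*}
\xi_{q,f}(z)&=r+\gamma\max_{a\in\cA}\min\{q(a,p'),Q_{\max}\}-f(\omega),\\
D(q,f)&=W\biggl(\frac1n\sum_{i=1}^n\xi_{q,f}(\hat z_i)K_{\hat\omega_i}-\EE_z\bigl[\xi_{q,f}(z)K_\omega\bigr]\biggr).
\end{align*}
Here $\EE_z$ integrates over a fresh transition with $\omega\sim\nu$, while $q$ and $f$ are held fixed. The following lemma is the only probabilistic step.

\begin{lemma}[Uniform Deviation]\label{lem:dev}
Under Assumptions \ref{asu:kernel} and \ref{asu:source}, there is a constant $C_0$ such that, if $|\cA|\le n$ and $\lambda_*\le\lambda<1$, then with probability at least $1-\eta-\tau$,
\[
\sup_{\|q\|,\|f\|\le B}\|D(q,f)\|\le\varepsilon:=C_0\lambda_*^{c/2}.
\]
\end{lemma}
\begin{proof}
The proof is in \S\ref{sec:dev}.
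\end{proof}

We work on this event and take $C_1=\max\{1,6C_0/B\}^{2/c}$, so that $\varepsilon\le B\lambda^{c/2}/6\le B\sqrt\lambda/6$.

Consider $D(Q_t,Q_{t+1})$. By the normal equation of \eqref{eq:alg}, the sample average in it equals $\lambda Q_{t+1}$. The expectation in it equals $\int(T\hat Q_t-Q_{t+1})(\omega)K_\omega\ud\nu(\omega)$. This is $\cC(f_t-Q_{t+1})$, because $T\hat Q_t-f_t$ is orthogonal to $\cH$ in $L_2(\nu)$. Thus $D(Q_t,Q_{t+1})=W\bigl((\cC+\lambda)Q_{t+1}-\cC f_t\bigr)$, that is,
\begin{equation}\label{eq:identity}
Q_{t+1}=(\cC+\lambda)^{-1}\cC f_t+WD(Q_t,Q_{t+1}).
\end{equation}

\vskip4pt
\noindent{\bf Bounding the norm.}
Suppose that $\|Q_t\|\le B$, as is the case for $t=0$. The map $D(Q_t,\cdot)$ is affine, so for $f\ne0$ and $s=\|f\|/B$ we have $D(Q_t,f)=(1-s)D(Q_t,0)+sD(Q_t,f/s)$. It follows that $\|D(Q_t,f)\|\le(1+2\|f\|/B)\varepsilon$ for every $f\in\cH$. Since $\|f_t\|\le B/2$ and $\|W\|_{\op}\le\lambda^{-1/2}$, identity \eqref{eq:identity} gives
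\[
\|Q_{t+1}\|\le\frac B2+\frac{B+2\|Q_{t+1}\|}{6},
\]
which rearranges to $\|Q_{t+1}\|\le B$. By induction, all the iterates lie in the ball.

\vskip4pt
\noindent{\bf Bounding the error.}
We now know that $\|D(Q_t,Q_{t+1})\|\le\varepsilon$ for all $t$. Subtracting $f_t$ from \eqref{eq:identity} and applying $\cC^{1/2}$, we obtain
\[
\|Q_{t+1}-f_t\|_\nu\le\|\lambda(\cC+\lambda)^{-1}\cC^{c/2}g_t\|+\|\cC^{1/2}W\|_{\op}\,\varepsilon\le R\lambda^{c/2}+\varepsilon\le(R+B/6)\lambda^{c/2}.
\]
The second inequality uses $x^{c/2}\lambda^{1-c/2}\le x+\lambda$ for $x\ge0$, and $\|\cC^{1/2}W\|_{\op}\le1$. \qed

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:pf_main}

Apply \eqref{eq:transfer} with $\ell=1$ to the indicator $f$ of the action that is least likely under $\nu$. Since $\cE f=1$ and $\|f\|_\nu\le|\cA|^{-1/2}$, we get $\sqrt{|\cA|}\le\phi(1)\le\Phi/(1-\gamma)^2$. Also $0\le Q^*-Q^{\pi_\kappa}\le2\gamma Q_{\max}$, because the two functions share the first reward. As $C_2\ge Q_{\max}$, the bound \eqref{eq:main} holds surely for every $\lambda$ with $|\cA|\lambda^c\ge1$.

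In the remaining case, $\lambda<1$ and $|\cA|<\lambda^{-c}\le\lambda_*^{-c}\le n$, so Theorem \ref{thm:one} applies. Since $T\hat Q_t\le Q_{\max}$, truncation does not move $Q_{t+1}$ away from $T\hat Q_t$. Hence, for $t<\kappa$,
\[
\|\hat Q_{t+1}-T\hat Q_t\|_\nu\le\|Q_{t+1}-f_t\|_\nu+\|f_t-T\hat Q_t\|_\nu\le C_2\lambda^{c/2}+\psi_T,
\]
and Proposition \ref{prop:prop} gives \eqref{eq:main}.

Finally, let $n=N^\alpha$ and $\lambda=C_1(1+\alpha)^h\,\Xi^{2/c}$. If $\Xi\ge1$, then $|\cA|\lambda^c\ge1$ and the first paragraph applies. If $\Xi<1$, then $\log(|\cA|N/\tau)/N<1$. Together with $\log(|\cA|n/\tau)\le(1+\alpha)\log(|\cA|N/\tau)$, this gives $\lambda_*\le(1+\alpha)^h\,\Xi^{2/c}$, so $\lambda\ge C_1\lambda_*$. \qed

\begin{remark}\label{rem:c}
If $c>1$, every $\lambda\ge\lambda_*$ is admissible with a larger $C_2$. Indeed, let $\lambda_0=(B/(6C_0))^{2/(c-1)}$. For $\lambda\le\lambda_0$ we have $\varepsilon\le C_0\lambda^{c/2}\le B\sqrt\lambda/6$, and \S\ref{sec:pf_one} gives the error $(R+C_0)\lambda^{c/2}$. For $\lambda>\lambda_0$, the bound \eqref{eq:main} holds surely once $C_2\ge Q_{\max}\lambda_0^{-c/2}$.
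\end{remark}

\section{Proof of Lemma \ref{lem:dev}}\label{sec:dev}

We use three standard inequalities. Below, $\zeta$ is a standard Gaussian vector in $\RR^n$, independent of everything else.
\begin{enumerate}
\item[(a)] \emph{Symmetrization} \citep[Lemmas 4.5 and 6.3]{lt1991}. For i.i.d.\ $z_i$ and a countable, uniformly bounded family of measurable maps $F$ into a separable Hilbert space,
$\EE\sup_F\|\sum_i(F(z_i)-\EE F(z_i))\|\le\sqrt{2\pi}\,\EE\sup_F\|\sum_i\zeta_iF(z_i)\|$.
\item[(b)] \emph{Gaussian concentration} \citep[Theorem 5.5 and \S2.5]{blm2013}. If $F_1,\dots,F_P$ are $s$-Lipschitz real functions on $\RR^n$, then $\EE\max_lF_l(\zeta)\le\max_l\EE F_l(\zeta)+s\sqrt{2\log P}$.
\item[(c)] \emph{Bounded differences} \citep[Theorem 6.2]{blm2013}. Suppose that a function of $N$ independent variables changes by at most $s$ when one variable changes. Then it exceeds its mean by more than $s\sqrt{Ny/2}$ with probability at most $e^{-y}$.
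\end{enumerate}

Throughout, $\|q\|,\|f\|\le B$, so that $|\xi_{q,f}|\le M:=R_{\max}+2\sqrt\varsigma B$. Note that $n\ge2$ because $\lambda_*<1$. List the configurations $\omega_i$ and $(a,p_i')$, for $i\le n$ and $a\in\cA$, as $x_1,\dots,x_m$, where $m=n(|\cA|+1)\le2n^2$. Let $\hat x_1,\dots,\hat x_m$ be their empirical versions.

\vskip4pt
\noindent{\bf Removing the agents.}
Given the $z_i$, the embedding $\mu_{\hat x_l}$ is an average of $N$ independent vectors with mean $\mu_{x_l}$ and norm at most $\sqrt\varrho$. Thus $\|\mu_{\hat x_l}-\mu_{x_l}\|_{\cH(k)}$ has mean at most $\sqrt{\varrho/N}$, and one agent changes it by at most $2\sqrt\varrho/N$. By (c), a union bound, and Assumption \ref{asu:kernel}, with probability at least $1-\tau$,
\[
\delta:=\max_l\|K_{\hat x_l}-K_{x_l}\|\le L(\varrho/N)^{h/2}\bigl(1+\sqrt{2\log(m/\tau)}\bigr)^h\lesssim\lambda_*^{(c+1)/2}.
\]
Replacing $\hat z_i$ by $z_i$ changes the residual by at most $2B\delta$, and hence changes $\xi_{q,f}(\hat z_i)K_{\hat\omega_i}$ by at most $M\delta+2\sqrt\varsigma B\delta\le2M\delta$. It therefore changes $D(q,f)$ by at most $2M\delta/\sqrt\lambda\lesssim\lambda_*^{c/2}$. With $v_i=WK_{\omega_i}$, it remains to bound
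\[
Z=\sup_{q,f}\biggl\|\frac1n\sum_{i=1}^n\Bigl(\xi_{q,f}(z_i)v_i-\EE\bigl[\xi_{q,f}(z_i)v_i\bigr]\Bigr)\biggr\|.
\]
By Markov's inequality, $Z\le\EE Z/\eta$ with probability at least $1-\eta$. So it suffices to prove that $\EE Z\lesssim\lambda_*^{c/2}$.

\vskip4pt
\noindent{\bf Rounding the residuals.}
Fix the $z_i$ and an integer $j\ge1$, and let $\epsilon=2^{-j}\sqrt\varsigma B$. We round $q$ by the perceptron rule. Start from $q'=0$. While $|(q-q')(x_l)|>\epsilon$ for some $l$, add $\pm(\epsilon/\varsigma)K_{x_l}$ to $q'$, with the sign of $(q-q')(x_l)$. Each step lowers $\|q-q'\|^2$ by more than $2\epsilon^2/\varsigma-\epsilon^2/\varsigma=4^{-j}B^2$. The rule thus stops within $4^j$ steps, and it has at most $(2m+1)^{4^j}$ possible outcomes as $q$ varies. Round $f$ to $f'$ in the same way.

The vector $u=(\xi_{q,f}(z_i))_{i\le n}$ then has the approximation $u^j=(\xi_{q',f'}(z_i))_{i\le n}$, with $\|u-u^j\|_\infty\le2\epsilon\le2^{-j}M$. Set $u^0=0$. The increment $u^j-u^{j-1}$ has sup-norm at most $3\cdot2^{-j}M$, and it takes at most $(2m+1)^{4^{j+1}}$ values as $(q,f)$ varies.

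\vskip4pt
\noindent{\bf Chaining.}
Let $X(w)=n^{-1/2}\sum_i\zeta_iw_iv_i$ for $w\in\RR^n$. By (a), $\EE Z\le\sqrt{2\pi/n}\,\EE\sup_{q,f}\|X(u)\|$. Let $\Sigma=n^{-1}\sum_iv_i\otimes v_i$ and $\sigma=\|\Sigma\|_{\op}^{1/2}$. Given the $z_i$, the linear map $\zeta\mapsto X(w)$ has norm at most $\sigma\|w\|_\infty$, and $\EE_\zeta\|X(w)\|^2\le\|w\|_\infty^2\tr\Sigma$.

Take $J=\lceil\log_4n\rceil$ and write $u=(u-u^J)+\sum_{j=1}^J(u^j-u^{j-1})$. The first piece satisfies $\|X(u-u^J)\|\le\sigma Mn^{-1/2}\|\zeta\|_2$, and this bound has mean at most $\sigma M$. Applying (b) to each increment gives
\begin{equation}\label{eq:chain}
\EE_\zeta\sup_{q,f}\|X(u)\|\le\sigma M+\sum_{j=1}^J\frac{3M}{2^j}\Bigl(\sqrt{\tr\Sigma}+2^{j+1}\sigma\sqrt{2\log(2m+1)}\Bigr)
\lesssim\sqrt{\tr\Sigma}+\sigma\log^{3/2}n.
\end{equation}

\vskip4pt
\noindent{\bf Averaging over the batch.}
We have $\EE\Sigma=\cC(\cC+\lambda)^{-1}$, whose norm is at most one. The eigenvalue bound and $\lambda\ge n^{-b/(bc+1)}$ give
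\[
d:=\EE\tr\Sigma\le\int_0^\infty\min\Bigl\{1,\frac{\beta}{\lambda x^b}\Bigr\}\ud x=\frac{b}{b-1}\Bigl(\frac\beta\lambda\Bigr)^{1/b}\lesssim n^{\frac1{bc+1}}.
\]
By independence, $\|v_1\|^2\le\varsigma/\lambda$, and $c\ge1$,
\[
\EE\|\Sigma-\EE\Sigma\|_{\rm HS}^2\le\frac{\EE\|v_1\|^4}{n}\le\frac{\varsigma d}{n\lambda}\lesssim n^{\frac{b+1}{bc+1}-1}\le1,
\]
so $\EE\sigma^2\lesssim1$. Taking expectations in \eqref{eq:chain}, we conclude that
\[
\EE Z\lesssim n^{-1/2}\Bigl(n^{\frac1{2(bc+1)}}+\log^{3/2}n\Bigr)\lesssim n^{-\frac{bc}{2(bc+1)}}\le\lambda_*^{c/2}.
\]
This proves Lemma \ref{lem:dev}. \qed

\begin{remark}\label{rem:eta}
The parameter $\eta$ enters only through Markov's inequality, which can be replaced by the inequality of \citet{bousquet2002}. The latter concerns the supremum $Z$ of the empirical means of countably many centered functions of $n$ i.i.d.\ variables, each bounded in absolute value by $H$ and of variance at most $s^2$. It gives $Z\le2\EE Z+s\sqrt{2y/n}+4Hy/(3n)$ with probability at least $1-e^{-y}$.

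Our $Z$ has this form for the centered versions of $\xi_{q,f}(z)\langle w,WK_\omega\rangle$, with $w$ in the unit ball of $\cH$. We may take $s=M$, since $\|W\cC W\|_{\op}\le1$, and $H=2M\sqrt{\varsigma n}$, since $\lambda\ge1/n$. With $y=\log(1/\eta)$, the constants $C_0$ in Lemma \ref{lem:dev} and $C$ in Theorem \ref{thm:main} become $O(\log(e/\eta))$.
\end{remark}

\end{document}
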